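# Exact convex verification of intersample constraints for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a sampled linear system respects a state constraint between two samples is decided by a non-convex maximization over time. We ask when this problem equals a convex conic program, exactly and for all initial states and inputs at once. We show that it always does, if linear matrix inequalities are supplemented by matrix inequalities for the functions $\log v$ and $\arctan\sqrt v$. For sampling above the Nyquist rate, we also determine which of the two functions a given system requires and how large their matrix arguments must be. For order $\nu$, the size is $\lceil \nu/2\rceil$, unless the modes are commensurate or belong to an explicit third-order family. In particular, semidefinite and exponential cones together do not suffice for a generic system of order three.

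## 1 Introduction and Problem Statement

Let the input of the system

$$\dot x(t)=A\,x(t)+B\,u(t),\qquad x(0)=x_0\in\mathbb R^n \tag{1}$$

be held at a value $u_0\in\mathbb R^m$ during a sampling interval $[0,\Delta t]$, and let $h^Tx\le1$ be one row of a polytopic state constraint. With $z:=(x_0,u_0)$, the constrained output is

$$f(t):=h^Tx(t)=c(t)^Tz,\qquad c(t)^T:=\begin{pmatrix}h^T&0\end{pmatrix}\exp\left(\begin{pmatrix}A&B\\0&0\end{pmatrix}t\right).$$

The constraint holds throughout the interval if and only if the optimization problem (OP)

$$f^\ast:=\max_{t\in[0,\Delta t]}f(t) \tag{2}$$

has a value of at most one. Schulze Darup [1] lists some cases in which this non-convex OP simplifies, namely a nilpotent $A$ or an eigenvector $h$ of $A^T$. He treats the general case by branch and bound, for one $z$ at a time and up to a tolerance $\epsilon$.

In controller design, however, $z$ is a decision variable, and $f^\ast$ is a convex function of it. This raises the question of whether (2) is a convex program in disguise. More precisely, we look for a tractable convex cone $\mathcal K$ and an affine space $\mathcal W$, both independent of $z$, such that

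$$f^\ast=\max\{\,y^Tz \mid (y,\xi)\in\mathcal W,\ \xi\in\mathcal K\,\}\qquad\text{for every } z\in\mathbb R^{n+m}. \tag{3}$$

Such a reformulation is known when a change of variables turns $f$ into a rational function. Linear matrix inequalities (LMIs) then suffice [2], a fact used for time-domain constraints with rational poles in [3]. More generally, convex hulls of algebraic curves have LMI descriptions [4], with known optimal block sizes for monomial curves [5]. For almost every $A$, though, the curve $c$ is transcendental. The general methods we know for such problems are approximations or relaxations (see, e.g., [6, 7, 8, 9]). On the negative side, the neighborliness arguments in [10, 11] exclude products of small cones, including exponential cones. They do not apply once LMIs of arbitrary size are admitted as well.

We construct a reformulation (3) for every system, and we prove matching lower bounds that hold in the presence of arbitrary LMIs. The construction rests on exact certificates for Hermite interpolation errors. The lower bounds come from differentiating a hypothetical certificate with a derivation that violates the usual rule for the exponential function.

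Section 2 introduces the cones and collects known tools. The classification is stated and proved in Sect. 3. In Sect. 4 we apply it to several systems, including those of [1], and Sect. 5 discusses what remains open.

## 2 Notation and Preliminaries

We write $\preceq$ for the semidefinite order and $\phi[t_0,\dots,t_j]$ for divided differences. Zeros and interpolation nodes are counted with multiplicity.

Let $\mathcal V$ be the real span of the constant $1$ and the components of $c$. This space is closed under differentiation. It is therefore the solution space of $\chi(\mathrm d/\mathrm dt)F=0$ for a real monic polynomial $\chi$ with $\chi(0)=0$. We call $\nu:=\deg\chi-1$ the *order* and the roots of $\chi$ the *modes*. If $(A,B,h^T)$ is controllable and observable, then $\chi(s)=s\det(sI-A)$ and $\nu=n$.

**Definition 1.** The polynomial $\chi$ is *commensurate* if $\chi=s^{\nu+1}$, or if its roots are simple and are rational multiples of one complex number. It is *exceptional* if it is not commensurate, $\nu=3$, the roots are simple, and the four residues $1/\chi'(\lambda)$ have rational ratios.

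Every $\chi$ with $\nu\le1$ is commensurate. We call a compact interval *short* if its length times $|\operatorname{Im}\lambda|$ is less than $\pi$ for every mode $\lambda$. For $[0,\Delta t]$, this is the Nyquist condition, and it always holds for real modes. The next lemma belongs to the classical theory of Chebyshev systems [12].

**Lemma 1.** *Let $I$ be short. There are functions $F_\zeta\in\mathcal V$, depending analytically on $\zeta\in I^\nu$, with*

$$F_\zeta(t)=G(t,\zeta)\prod_{i=1}^\nu(t-\zeta_i), \tag{4}$$

*where $G$ is analytic and positive on $I^{\nu+1}$. Every $F\in\mathcal V$ that is nonnegative on $I$ is, on $I$, a nonnegative combination of functions $|F_\zeta|$ for which $\zeta$ consists of pairs $a_i,a_i$ and at most one further copy of each endpoint of $I$.*

*Proof.* We have $F'-\alpha F=e^{\alpha t}(e^{-\alpha t}F)'$. Moreover, $F''+\beta^2F=w^{-1}(w^2(F/w)')'$ for $w=\cos\beta(t-t_m)$, where $t_m$ is the midpoint of $I$. Hence $\chi(\mathrm d/\mathrm dt)$ is, on $I$, a composition of $\nu+1$ differentiations and multiplications by positive functions. By Rolle's theorem, a nonzero $F\in\mathcal V$ has at most $\nu$ zeros in $I$.

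Collect a basis of $\mathcal V$ in a vector $b$ and set $F_\zeta(t):=\det(b[\zeta_1],\dots,b[\zeta_1,\dots,\zeta_\nu],b(t))$. Newton's formula gives (4), where $G$ is the same determinant with last column $b[\zeta_1,\dots,\zeta_\nu,t]$. The bound on zeros shows that $G$ never vanishes, and we choose the basis so that $G>0$.

If $F\ge0$ has fewer than $\nu$ zeros, some $\tilde F\in\mathcal V$ independent of $F$ shares them. Then $F\pm\epsilon\tilde F\ge0$ for small $\epsilon$. Thus the extreme rays of the pointed cone of nonnegative functions have $\nu$ zeros, and their interior zeros have even multiplicity. ∎

Throughout, $g$ denotes one of the functions $\log v$ and $\arctan\sqrt v$ on $(0,\infty)$. Both satisfy $g(1/v)=2g(1)-g(v)$ and

$$g(v)=g(1)+\int_0^\infty\Big(\frac1{1+s}-\frac1{v+s}\Big)\mu(s)\,\mathrm ds, \tag{5}$$

with $\mu(s)=1$ and $\mu(s)=\frac1\pi\operatorname{artanh}\min\{s^{1/2},s^{-1/2}\}$, respectively. This is the Nevanlinna representation, in which $\pi\mu(s)=\operatorname{Im}g(-s+\mathrm i0)$. We have $vg'(v)=1$ in the first case and $vg'(v)=\sqrt v/(2+2v)$ in the second. Using $\operatorname{artanh}x\ge x$, we obtain in both cases

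$$\mu(s)\ge\big(v\,g'(v)\big)^2\qquad\text{for } s\in[v,2v]. \tag{6}$$

By (5), $g$ is operator concave. Consequently, the following set of triples of symmetric $k\times k$ matrices is a convex cone:

$$\mathcal K_g^k:=\operatorname{cl}\big\{(X,Y,Z)\ \big|\ X,Y\succ0,\ Z\preceq X^{1/2}g(X^{-1/2}YX^{-1/2})X^{1/2}\big\}.$$

These cones have explicit self-concordant barriers [13]. Up to sign conventions, $\mathcal K^1_{\log}$ is the exponential cone and $\mathcal K^k_{\log}$ is the operator relative entropy cone, which is implemented in [14].

For $x\in\mathbb R^3$, put $x\otimes S:=(x_1S,x_2S,x_3S)$. By a *$g$-pencil* we mean a symmetric matrix function

$$M(v)=P+vQ-g(v)R\qquad\text{with } R\succeq0 \text{ and } M(v)\succeq0\text{ for all }v>0.$$

**Lemma 2.** *The cone $\mathcal K_g^k$ consists of the sums of $2k$ terms $x\otimes ww^T$ with $x\in\mathcal K_g^1$ and $w\in\mathbb R^k$. Each such $x$ is a nonnegative combination of one vector $(1,v,g(v))$ and of those vectors among $(1,0,0)$, $(0,1,0)$, $(0,0,-1)$ that lie in $\mathcal K^1_g$. The dual cone consists of the triples $(P,Q,-R)$ that define $g$-pencils.*

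*Proof.* The terms belong to the cone as limits of $x\otimes(ww^T+\epsilon I)$. If $X,Y\succ0$, simultaneous diagonalization gives $k$ terms, and the slack in $Z$ gives $k$ more. Normalize $\|w\|=1$. The vectors $x$ then sum to the triple of traces. Since $\mathcal K_g^1$ is closed and pointed, they stay bounded along convergent sequences, so the decomposition extends to the closure. The second claim is read off from the definition for $k=1$. The third follows because the terms with $x=(1,v,g(v))$ and $x=(0,0,-1)$ generate a dense subcone. ∎

**Definition 2.** An *exact reformulation of block size $k$* is an identity (3) in which $\mathcal K$ is a finite product of semidefinite cones of arbitrary sizes and of cones $\mathcal K_g^j$ with $j\le k$. Block size $0$ thus means a semidefinite program.

Two further tools are needed for the lower bounds only. The first concerns the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, in which all semialgebraic sets and both functions $g$ are definable.

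**Theorem 3** ([15, 16]). *In $\mathbb R_{\mathrm{an,exp}}$, every definable family of nonempty sets has a definable selection. Compositions and derivatives of definable functions are definable. A definable function on $(0,\Delta t)$ is analytic, and either constant or strictly monotone, on some interval $(0,t_1)$.*

The second is contained in Ax's proof of his transcendence theorem [17]. We include the short deduction. For an open interval $J$, let $\mathcal O$ be the ring of complex-valued analytic functions on $J$ and let $\mathbb F$ be its field of fractions.

**Lemma 4.** *Let $\theta:\mathcal O\to\mathbb C$ be $\mathbb Q$-linear and zero on constants. There is a $\mathbb C$-linear derivation $\delta$ of $\mathbb F$ with $\delta t=0$ and*

$$\delta e^\ell=e^\ell\,\big(\delta\ell+\theta(\ell)\big)\qquad\text{for every }\ell\in\mathcal O.$$

*Proof.* Consider the Kähler differentials $\varpi(\ell):=e^{-\ell}\,\mathrm de^\ell-\mathrm d\ell$ of $\mathbb F$ over $\mathbb C$. They are additive in $\ell$. We claim that the $\varpi(\ell_i)$ are independent over $\mathbb F$ whenever the $\ell_i$ are independent over $\mathbb Q$ modulo constants.

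The Lie derivative $a\,\mathrm db\mapsto a'\,\mathrm db+a\,\mathrm d(b')$ annihilates every $\varpi(\ell)$. A shortest relation with one coefficient equal to one therefore has constant coefficients $\gamma_i$. Write $\gamma_i=\sum_jn_{ij}\beta_j$ with integers $n_{ij}$ and $\mathbb Q$-independent $\beta_j\in\mathbb C$. The relation becomes $\sum_j\beta_j\,\mathrm dy_j/y_j=\mathrm db$, with $b\in\mathbb F$ and $y_j=\exp\sum_in_{ij}\ell_i$. By [18, Prop. 4], an identity of this form with $\mathbb Q$-independent $\beta_j$ forces every $y_j$ to be algebraic over $\mathbb C$, hence constant. So all $n_{ij}$ vanish, which proves the claim.

Some $\mathbb F$-linear functional thus maps every $\varpi(\ell)$ to $\theta(\ell)$. It defines a derivation $\delta_0$ with the stated rule, and we take $\delta:=\delta_0-(\delta_0t)\,\mathrm d/\mathrm dt$. ∎

## 3 Exact Solution via Conic Programming

The following theorem answers the question posed in Sect. 1.

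**Theorem 5.** *Define*

$$k^\ast:=\begin{cases}0&\text{if $\chi$ is commensurate},\\ 1&\text{if $\chi$ is exceptional},\\ \lceil\nu/2\rceil&\text{otherwise}.\end{cases}$$

*(a) For every system and every $\Delta t>0$, the OP (2) has an exact reformulation of block size $k^\ast$. It uses $\log$ only if some mode has a nonzero real part, and $\arctan\sqrt{\cdot}$ only if some mode has a nonzero imaginary part.*

*(b) Let $[0,\Delta t]$ be short and let $\chi$ not be commensurate. Then there is no exact reformulation of block size less than $k^\ast$. Moreover, an exact reformulation of any block size must use $\log$ if some mode has a nonzero real part, and $\arctan\sqrt{\cdot}$ if some mode has a nonzero imaginary part.*

Second-order cones can be expressed by LMIs, and power cones by exponential cones. The theorem therefore settles what the standard cones can do.

**Corollary 6.** *Let $[0,\Delta t]$ be short. An exact reformulation with linear, second-order, semidefinite, power and exponential cones exists if and only if one of the following holds:*

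1. *$\chi$ is commensurate;*
2. *all modes are real, and either $\nu=2$ or $\chi$ is exceptional.*

### 3.1 Construction of the reformulation

As in [19], we obtain (3) from a conic factorization of the nonnegative functions in $\mathcal V$. Our building block is a dual form of the Gauss quadrature bounds for matrix functions (cf. [20]).

**Lemma 7.** *Let $\pi(v)=\prod_{i=1}^j(v-v_i)$ with $j\ge1$ and $v_i>0$, not necessarily distinct. Let $H$ be the polynomial of degree less than $2j$ that interpolates $g$ at the zeros of $\pi^2$. There is a $g$-pencil $M$ of size $j$ with*

$$H(v)-g(v)=p(v)^TM(v)\,p(v),\qquad p(v):=(1,v,\dots,v^{j-1})^T.$$

*Proof.* For $s\ge0$, define $b_s\in\mathbb R^j$ by $1-(v+s)\,b_s^Tp(v)=\pi(v)/\pi(-s)$. Then $b_s$ is continuous in $s$, and $b_s=e_1/s+O(s^{-2})$ as $s\to\infty$. Hence

$$M(v):=\int_0^\infty\frac{\big(e_1-(v+s)b_s\big)\big(e_1-(v+s)b_s\big)^T}{v+s}\,\mu(s)\,\mathrm ds$$

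converges and is positive semidefinite. By (5), $M(v)+g(v)e_1e_1^T$ is affine in $v$. So $M$ is a $g$-pencil, and $p^TMp+g$ is a polynomial of degree less than $2j$. This polynomial equals $H$, because $p^TMp$ is $\pi^2$ times an analytic function. ∎

The functions in $\mathcal V$ combine several modes with arbitrary signs, and the certificates must remain valid when zeros merge. To handle both issues, we work in a ring of separable functions, as Scheiderer does for plane algebraic curves [21]. We measure errors against an order unit of an ideal, an idea taken from [22].

Fix a block size $k\ge1$ and a set of permitted functions $g$. Fix also a short interval $I$, a closed half $I_0$ of it, and their common endpoint $t_0$. For $a\in I^q$, the *nodes* $\zeta_i$ are $a_1,a_1,\dots,a_q,a_q$, optionally followed by $t_0$. Put $j:=q+1$ if $t_0$ is appended and $j:=q$ otherwise, and assume $1\le j\le k$. Let

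$$\omega(t,a):=\pm\prod_i(t-\zeta_i),$$

with the sign chosen so that $\omega\ge0$ for $t\in I_0$. We use three sets of functions on $I_0\times I^q$.

- $\mathcal T$ is the ring of finite sums $\sum_i\alpha_i(t)\beta_i(a)$ with continuous factors.
- $\mathcal C$ is the set of functions $\langle\xi(t),\eta(a)\rangle$ with $\xi(t)\in\mathcal K$ and $\eta(a)\in\mathcal K^\ast$, for some permitted product cone $\mathcal K$ of block size $k$. No continuity is required. We write $|E|\sqsubseteq E'$ if $E'+E$ and $E'-E$ both lie in $\mathcal C$. This implies $|E|\le E'$ pointwise.
- $\mathcal N$ is the set of $E\in\mathcal T$ such that, for every $\epsilon>0$, some $\kappa\in\mathcal T$ satisfies $|E-\kappa\omega|\sqsubseteq\epsilon\omega$.

**Lemma 8.**

*(i) The set $\mathcal C$ contains $\omega$ and all squares of elements of $\mathcal T$. It is closed under addition, under multiplication by nonnegative functions of $t$ or of $a$, and under multiplication by strictly positive elements of $\mathcal T$.*

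*(ii) If $|E|\sqsubseteq E'$, and $\rho\in\mathcal T$ satisfies $|\rho|<C$ for a constant $C$, then $|\rho E|\sqsubseteq CE'$. In particular, $\mathcal N$ is an ideal of $\mathcal T$ that contains $\omega$.*

*(iii) If $E\in\mathcal N$ and $E\ge\gamma\omega$ pointwise for some $\gamma>0$, then $E\in\mathcal C$.*

*Proof.* (i) Sums correspond to products of cones, nonnegative factors can be absorbed in $\xi$ or $\eta$, and $(\alpha^T\beta)^2=\langle\alpha\alpha^T,\beta\beta^T\rangle$. This also covers $\omega$. Now let $\rho=\alpha(t)^T\beta(a)>0$. The compact set $\alpha(I_0)$ lies in a polytope inside the open convex set $\{x\mid x^T\beta(a)>0\text{ for all }a\}$. Writing $\alpha(t)$ as a convex combination of the vertices turns $\rho$ into a finite sum of products of nonnegative functions of $t$ and of $a$.

(ii) Use $2(CE'\pm\rho E)=(C\pm\rho)(E'+E)+(C\mp\rho)(E'-E)$.

(iii) Choose $\kappa$ for $\epsilon=\gamma/3$. Then $\kappa\ge2\epsilon$ wherever $\omega\ne0$, and hence everywhere by continuity. Thus $E=(E-\kappa\omega+\epsilon\omega)+(\kappa-\epsilon)\omega\in\mathcal C$. ∎

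For a function $\phi$ analytic on $I$, let $\hat\phi(t,a)$ be its Hermite interpolation polynomial at the nodes. The remainder $r(\phi):=\phi-\hat\phi$ lies in $\mathcal T$. Call $\phi$ *certifiable* if $r(\phi)\in\mathcal N$. Polynomial division shows that polynomials are certifiable and that

$$r(\phi\psi)-\psi\,r(\phi)-\hat\phi\,r(\psi)\in\omega\,\mathcal T. \tag{7}$$

The certifiable functions therefore form an algebra. The central step is to show that it contains the modes of the system.

**Proposition 9.** *Let $\tau$ be a nonconstant real affine function of $t$. Then $e^\tau$ is certifiable if $\log$ is permitted, and $\cos\tau$ is certifiable if $\arctan\sqrt\cdot$ is permitted.*

*Proof.* Let $\phi$ be the function in question and $g$ the associated function. We scale down the argument, as is done for approximation purposes in [8]. For a large multiple $N$ of $8$, define $v=v(t)$ on $I$ by

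$$g(v)=g(1)+\tau(t)/N. \tag{8}$$

In the first case $\phi=v^N$. In the second, $\phi=\cos(Ng(v))$ is a polynomial in $\cos(2g(v))=(1-v)/(1+v)$. So $\phi$ is a rational function of $v$ without poles in $(0,\infty)$.

As $N\to\infty$, we have $v\to1$ and $Nv'\to\beta:=\tau'/g'(1)\neq0$, uniformly on $I$. Hence

$$\omega_N:=\prod_i\big|N\big(v(t)-v(\zeta_i)\big)/\beta\big|$$

satisfies $\omega_N/\omega\to1$ uniformly. Like $\omega$, it lies in $\mathcal T\cap\mathcal C$. Polynomial division in $v$ gives the following fact.

(D) Let $E$ be a polynomial in $v$ with coefficients continuous in $a$, divided by a fixed polynomial without positive roots. If $E$ vanishes at the nodes, then $E\in\omega_N\mathcal T$.

Below, $C$ denotes constants independent of $N$.

*Step 1: Replacing time by a polynomial in $v$.* Apply Lem. 7 to the $j$ points $v(a_1),\dots,v(a_q)$ and, if $t_0$ is appended, $v(t_0)$. Apply it again to their reciprocals. We obtain two elements of $\mathcal C$,

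$$E_+:=H_+(v)-g(v)\qquad\text{and}\qquad E_-:=H_-(1/v)-g(1/v).$$

The interpolation error formula gives $E_\pm\le CN^{-2j}\omega_N\le CN^{-2}\omega_N$. The function $g$ cancels in $E_++E_-=H_+(v)+H_-(1/v)-2g(1)$. By (D), this sum equals $\kappa\omega_N$ with $\kappa\in\mathcal T$ and $\kappa<CN^{-2}$. Therefore

$$CN^{-2}\omega_N-E_+=(CN^{-2}-\kappa)\,\omega_N+E_-\in\mathcal C,$$

and so $|E_+|\sqsubseteq CN^{-2}\omega_N$.

Set $\tilde t:=t+NE_+/\tau'$. By (8), $\tilde t$ is a polynomial in $v$. It is bounded uniformly in $N$, and $\tilde t-t$ vanishes at the nodes. Let $\Pi$ be a polynomial whose coefficients are continuous in $a$ and independent of $N$. Then $\Pi(\tilde t)-\Pi(t)$ is $\tilde t-t$ times a uniformly bounded element of $\mathcal T$. Lemma 8(ii) yields

$$|\Pi(\tilde t)-\Pi(t)|\sqsubseteq CN^{-1}\omega_N. \tag{9}$$

*Step 2: Comparing $\omega$ and $\omega_N$.* By (D), $\omega(\tilde t,a)=\kappa_1\omega_N$ with $\kappa_1\in\mathcal T$. Reading (9) pointwise for $\Pi=\omega$ shows that $\kappa_1\to1$ uniformly. Since $\omega-\omega_N=(\omega-\omega(\tilde t,a))+(\kappa_1-1)\omega_N$, we obtain

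$$|\omega-\omega_N|\sqsubseteq\epsilon_N\,\omega_N\qquad\text{with }\epsilon_N\to0.$$

In particular, $2\omega-\omega_N\in\mathcal C$ for large $N$.

*Step 3: The remainder.* By (D), $\phi-\hat\phi(\tilde t,a)=\kappa_2\omega_N$ with $\kappa_2\in\mathcal T$. From $|r(\phi)|\le C\omega$ and (9), we get $|\kappa_2|<C$. Finally,

$$r(\phi)-\kappa_2\omega=\big(\hat\phi(\tilde t,a)-\hat\phi(t,a)\big)+\kappa_2(\omega_N-\omega).$$

Thus $|r(\phi)-\kappa_2\omega|\sqsubseteq C(N^{-1}+\epsilon_N)\,\omega$ for all large $N$, which means $r(\phi)\in\mathcal N$. ∎

Although this proof lets $N$ grow, Lem. 8(iii) uses a single finite $N$. No approximation error remains in the resulting certificate. The exceptional systems need one more lemma, which permits a division at the endpoint.

**Lemma 10.** *Let the nodes be $a,a$ and let $t_0=0$. If $\phi$ is analytic on $I$ and $t\phi$ is certifiable, then $t\,r(\phi)$ and $a\,r(\phi)$ lie in $\mathcal N$.*

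*Proof.* The first claim follows from (7) with $\psi=t$. It remains to show $(t-a)\,r(\phi)\in\mathcal N$. We have $r(\phi)=\omega\,(\phi[a,a,0]+t\,\phi[a,a,0,t])$. Given $\epsilon>0$, approximate the last divided difference by a polynomial $\kappa(t,a)$ so closely that

$$\sigma:=r(\phi)-\omega\,(\phi[a,a,0]+t\kappa)$$

satisfies $|\sigma|\le\epsilon|t-a|$. Write $\sigma=\sum_i\alpha_i(t)\beta_i(a)$ with analytic $\alpha_i$. Since $\sigma(0,a)=0$, we may subtract $\alpha_i(0)$ from each $\alpha_i$, and so $\sigma/t\in\mathcal T$. Hence $\sigma^2=(\sigma/t)(t\sigma)\in\mathcal N$, and Lem. 8(iii) gives $2\epsilon^2\omega-\sigma^2\in\mathcal C$. Adding the squares $(\epsilon(t-a)\pm\sigma)^2$ yields $|(t-a)\sigma|\sqsubseteq\frac32\epsilon\,\omega$, as required. ∎

*Proof of Thm. 5(a).* Divide $[0,\Delta t]$ into short intervals $I$. We first factorize, on each half $I_0$, the functions in $\mathcal V$ that are nonnegative on $I$.

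*Commensurate case.* The modes are integer multiples of one number $\lambda$, which is real or imaginary because $\chi$ is real. Up to a fixed positive factor, the elements of $\mathcal V$ are polynomials of bounded degree in $t$, in $e^{\lambda t}$, or in $\tan(|\lambda|(t-t_0)/2)$. The Markov–Lukács theorem writes the nonnegative ones as weighted sums of squares, which is a semidefinite factorization (cf. [2]).

*General case.* Let $k=\lceil\nu/2\rceil$ and consider one of the families $|F_\zeta|$ in Lem. 1. If $\zeta$ has an unpaired copy of the endpoint opposite to $t_0$, omit it from the nodes, since the associated factor is positive on $I_0$. For $\nu=2k$, there are either $k$ pairs, or $k-1$ pairs and both endpoints. For $\nu=2k-1$, there are $k-1$ pairs and one endpoint. As $\nu\ge2$, we have $1\le j\le k$ in all cases.

By Prop. 9 and (7), all elements of $\mathcal V$ are certifiable using the functions $g$ named in the theorem. Expand $F_\zeta=\sum_i\beta_i(a)\phi_i$ in a basis of $\mathcal V$. Its interpolation polynomial vanishes, so $F_\zeta=\sum_i\beta_i(a)\,r(\phi_i)\in\mathcal N$. By (4) and compactness, $|F_\zeta|\ge\gamma\omega$ for some $\gamma>0$. The sign of $F_\zeta$ is constant within the family, so $|F_\zeta|\in\mathcal C$ by Lem. 8(iii).

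*Exceptional case.* Let $k=1$. The preceding argument covers every family except $\zeta=(t_0,a,a)$. Shift time so that $t_0=0$, and use the nodes $a,a$ only. For $i=1,2,3$, let $t\phi_i$ be the element of $\mathcal V$ of the form $t^i+O(t^4)$. Then

$$G\cdot(t-a)^2=F_\zeta/t=\sum_{i=1}^3\beta_i(a)\,r(\phi_i),$$

where the $\beta_i$ are analytic and $\beta_1(0)=\beta_2(0)=0$. The first two terms lie in $\mathcal N$ by Lem. 10.

The function $t\phi_3$ is a multiple of $\sum_\lambda e^{\lambda t}/\chi'(\lambda)$. By Def. 1, it is thus a multiple of $\sum_\lambda n_\lambda(e^{\lambda t}-1)$, with integers $n_\lambda$ satisfying $\sum_\lambda n_\lambda\lambda=0$. Now note that

$$(e^{(\lambda+\lambda')t}-1)-(e^{\lambda t}-1)-(e^{\lambda't}-1)=(e^{\lambda t}-1)(e^{\lambda't}-1).$$

So $\lambda\mapsto e^{\lambda t}-1$ is additive modulo such products, and $t\phi_3$ is a linear combination of them. Taking real parts, we find that $\phi_3$ is a sum of terms $\phi\cdot t\psi$ with $t\phi$ and $t\psi$ certifiable. By (7), $r(\phi\cdot t\psi)$ equals $\psi\,t\,r(\phi)$ modulo $\mathcal N$, and this lies in $\mathcal N$ by Lem. 10. Hence $F_\zeta/t\in\mathcal N$. Lemma 8 gives $F_\zeta/t\in\mathcal C$ and then $|F_\zeta|\in\mathcal C$.

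*Assembly.* Let $\mathcal K$ be the product of the finitely many cones obtained. Assign each $t$ to one half containing it, and set the components of $\xi(t)$ that belong to other halves to zero. By Lem. 1, every $F\in\mathcal V$ that is nonnegative on $[0,\Delta t]$ then equals $\langle\xi(t),\eta\rangle$ for some $\eta\in\mathcal K^\ast$.

Let $\mathcal W$ be the affine hull of the points $(c(t),\xi(t))$, all of which are feasible in (3). For given $z$, the identity $f^\ast-c(t)^Tz=\langle\xi(t),\eta\rangle$ extends affinely to $\mathcal W$. It shows that $y^Tz\le f^\ast$ for every feasible $(y,\xi)$. This proves (3). ∎

The proof also yields a form suited to controller design. Choose instants $t_1,\dots,t_L$ whose points affinely span $\mathcal W$. Then the constraint holds on the whole sampling interval if and only if

$$1-c(t_i)^Tz=\langle\xi(t_i),\eta\rangle,\quad i=1,\dots,L,\qquad\text{for some }\eta\in\mathcal K^\ast. \tag{10}$$

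### 3.2 Optimality of the block size

We first show that a pencil of size $k$ supports at most $k$ contacts in general position, and that each contact requires a certain curvature.

**Lemma 11.** *Let $M$ be a $g$-pencil of size $k$, and let $M(v_i)w_i=0$ at distinct points $v_i>0$.*

*(i) If there are $k+1$ such points and any $k$ of the vectors $w_i$ are independent, then $P=Q=R=0$.*

*(ii) If there are $k$ such points with independent $w_i$, then every analytic curve $w(v)$ with $w(v_1)=w_1$ satisfies*

$$(w^TMw)''(v_1)\ \ge\ \gamma_k\,g'(v_1)^2\;w_1^TRw_1\,\prod_{i=2}^k\Big(\frac{v_1-v_i}{2v_1+v_i}\Big)^2,$$

*where $\gamma_k>0$ depends only on $k$.*

*Proof.* Let $p$ be a vector polynomial of degree less than $k$. Then $\rho:=p^TRp$ is nonnegative on $\mathbb R$. Divided differences of order $2k$ annihilate polynomials of degree less than $2k$. Hence (5) gives, for positive $x_i$,

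$$(p^TMp)[x_0,\dots,x_{2k}]=\int_0^\infty\frac{\rho(-s)\,\mu(s)}{\prod_i(x_i+s)}\,\mathrm ds. \tag{11}$$

(i) There is a relation $\sum_i\beta_iw_i=0$ with all $\beta_i\ne0$. The polynomial $p:=\sum_i\beta_iw_i\prod_{l\ne i}(v-v_l)$ has degree less than $k$, and $p(v_i)$ is a nonzero multiple of $w_i$. The nonnegative function $p^TMp$ has $k+1$ double zeros, so (11) forces $\rho=0$. Thus $Rw_i=0$ for all $i$, that is, $R=0$. It follows that $P,Q\succeq0$, and $(P+v_iQ)w_i=0$ then gives $P=Q=0$.

(ii) We have $M(v_1)w_1=0$, and $w_1^TM'(v_1)w_1=0$ by nonnegativity. So the left-hand side depends on the curve only through $w'(v_1)$ modulo $\mathbb Rw_1$. Let $L_i$ be the Lagrange polynomials for $v_1,\dots,v_k$. Since $L_i'(v_1)\ne0$ for $i\ge2$, we may replace $w$ by $p=L_1w_1+\sum_{i\ge2}\beta_iL_iw_i$ with suitable $\beta_i$. Then $p^TMp$ has double zeros at all $v_i$, and (11) yields

$$\tfrac12(p^TMp)''(v_1)=\int_0^\infty\frac{\rho(-s)\,\mu(s)}{(v_1+s)^3}\prod_{i=2}^k\Big(\frac{v_1-v_i}{s+v_i}\Big)^2\mathrm ds.$$

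Restrict the integral to $[v_1,2v_1]$ and use (6). By scaling and the equivalence of norms on polynomials of degree at most $2k-2$, the integral $\int_{v_1}^{2v_1}\rho(-s)\,\mathrm ds$ is at least a positive constant times $v_1\rho(v_1)$. Since $\rho(v_1)=w_1^TRw_1$, the claim follows. ∎

Next, we bring an arbitrary reformulation into a normal form near $t=0$.

**Lemma 12.** *Let $\nu\ge2$, let $[0,\Delta t]$ be short, and let an exact reformulation of block size $k$ be given. There are an interval $J=(0,t_1)$, finitely many analytic maps $w_j:J\to\mathbb R^{k_j}$, each with linearly independent components, and a subset $\mathcal L$ of their indices with the following properties.*

*(i) Each $j\in\mathcal L$ has $k_j\le k$. It carries a function $g_j$ used in the reformulation and an analytic $v_j:J\to(0,\infty)$ whose derivative has no zero. For $\ell_j:=g_j\circ v_j$, the derivative $\ell_j'$ has a limit in $[-\infty,\infty]$ as $t\to0$.*

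*(ii) If $F\in\mathcal V$ is nonnegative on $[0,\Delta t]$ and has a zero in $J$, then there are matrices $S_j\succeq0$ and $g_j$-pencils $M_j$ with*

$$F=\sum_{j\notin\mathcal L}w_j^TS_jw_j+\sum_{j\in\mathcal L}w_j^TM_j(v_j)\,w_j\qquad\text{on }J. \tag{12}$$

*Proof.* By (3), every feasible $y$ lies in the convex hull of $c([0,\Delta t])$. For $a\in(0,\Delta t)$, the function $|F_{(a,a,0,\dots,0)}|+|F_{(a,a,\Delta t,\dots,\Delta t)}|$ belongs to $\mathcal V$ and vanishes only at $a$. So $c(a)$ is an exposed point of the hull. Since the maximum in (3) is attained, $(c(a),\xi(a))$ is feasible for some $\xi(a)$.

Decompose $\xi(t)$ into rank-one terms according to Lem. 2. By Thm. 3, the terms can be chosen definable and analytic on some $J$. Those of the form $(1,v_j,g_j(v_j))\otimes w_jw_j^T$ with nonconstant $v_j$ make up $\mathcal L$. All others are fixed linear images of $w_jw_j^T$. We drop vanishing terms and express each $w_j$ in a basis of the span of its values. After shrinking $J$, Thm. 3 gives (i).

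We now have $\xi(t)=\sum_j\Lambda_j\xi_j(t)$, where $\xi_j(t)$ is a rank-one term in a cone $\mathcal K_j$ and the linear map $\Lambda_j$ sends $\mathcal K_j$ into $\mathcal K$. Here $\mathcal K_j=\mathcal K^{k_j}_{g_j}$ for $j\in\mathcal L$, and $\mathcal K_j$ is a semidefinite cone otherwise. Consider the constraints

$$\Big(y,\sum_j\Lambda_j\xi_j\Big)\in\mathcal W,\qquad\xi_j\in\mathcal K_j. \tag{13}$$

The average of $(c(t),(\xi_j(t))_j)$ over a compact subinterval of $J$ is strictly feasible for (13). Indeed, a dual element that annihilates the average of $\xi_j$ annihilates $\xi_j(t)$ on the whole subinterval. For $j\notin\mathcal L$, it is zero because the values of $w_j$ span $\mathbb R^{k_j}$. For $j\in\mathcal L$, it is zero by Lem. 11(i). Suitable points exist there because $\det(w_j(a_1),\dots,w_j(a_{k_j}))$ is a nonzero analytic function.

Write $F=\gamma-c^Tz$. Then $\gamma-y^Tz\ge0$ whenever (13) holds. By conic duality, there are $\gamma_0\ge0$ and $\eta_j\in\mathcal K_j^\ast$ such that $\gamma-y^Tz=\gamma_0+\sum_j\langle\xi_j,\eta_j\rangle$ on the affine space in (13). Evaluating along the curve gives (12), since the zero of $F$ forces $\gamma_0=0$. ∎

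We now differentiate (12) by means of Lem. 4. Ax's theorem was used by Bianconi [23] to show that no restriction of the sine to an interval is definable from the real exponential. The claim about the two functions $g$ is close in spirit to that result. The block size, however, cannot be detected by definability, and here Lem. 11 is essential.

*Proof of Thm. 5(b).* Since $\chi$ is not commensurate, $\nu\ge2$. Take an exact reformulation of block size $k$ and apply Lem. 12.

*Step 1: The derivation.* Choose an $\mathbb R$-linear functional $D$ on the real analytic functions on $J$ such that $D\ell=\lim_{t\to0}\ell'(t)$ whenever this limit exists and is finite. Extend it $\mathbb C$-linearly to $\mathcal O$. For a $\mathbb Q$-linear map $\vartheta:\mathbb C\to\mathbb Q$, let $\delta$ be the derivation of Lem. 4 for $\theta=\vartheta\circ D$. Then $\delta(t^ie^{\lambda t})=\vartheta(\lambda)\,t^ie^{\lambda t}$, and therefore

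$$\delta F=\Theta(\mathrm d/\mathrm dt)\,F\qquad\text{for }F\in\mathcal V.$$

Here $\Theta=\Theta_\vartheta$ is the polynomial of degree at most $\nu$ such that $\Theta-\vartheta(\lambda)$ vanishes at each mode $\lambda$ with at least the multiplicity of that mode. Note that $\Theta(0)=0$.

For $j\in\mathcal L$, put $\theta_j:=g_j'(v_j)\,\delta v_j-\delta\ell_j$. For the logarithm, $v_j=e^{\ell_j}$. For the arctangent, $v_j=\tan^2\ell_j$ is a rational function of $e^{\mathrm i\ell_j}$. The chain rule gives, respectively,

$$\theta_j=\vartheta(D\ell_j)\qquad\text{and}\qquad\theta_j=-\mathrm i\,\vartheta(\mathrm iD\ell_j). \tag{14}$$

So $\theta_j$ is a constant. If it is nonzero, then $|\ell_j'|$ is bounded away from zero near $t=0$, by Lem. 12(i).

*Step 2: An identity at the contacts.* Let $q:=\lfloor\nu/2\rfloor$. Let $F_a:=F_\zeta\ge0$, where $\zeta$ consists of $a_1,a_1,\dots,a_q,a_q$, followed by $0$ if $\nu$ is odd. Call $a\in J^q$ *generic* if its entries are distinct, none is a pole of any $\delta w_j$ or $\delta v_j$, and any $k_j$ of the vectors $w_j(a_i)$ are independent for each $j\in\mathcal L$. Generic tuples are dense.

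For generic $a$, apply $\delta$ to the representation (12) of $F_a$. A term with $j\in\mathcal L$ yields

$$2\,(\delta w_j)^TM_j(v_j)\,w_j+(\delta v_j)\,w_j^TM_j'(v_j)\,w_j+\theta_j\,w_j^TR_jw_j.$$

All terms of (12) vanish at every $a_i$. There we thus have $S_jw_j=0$, $M_j(v_j)w_j=0$, and $w_j^TM_j'(v_j)w_j=0$. It follows that

$$(\delta F_a)(a_1)=\sum_{j\in\mathcal L}\theta_j\;w_j(a_1)^TR_j\,w_j(a_1). \tag{15}$$

The matrices $R_j$ depend on $a$, but the constants $\theta_j$ do not.

We also record a scaling relation. Let $\Theta\ne0$ have degree $d$ and leading coefficient $\beta$. For $\alpha\in[0,1]^\nu$ and $\pi(s)=\prod_i(s-\alpha_i)$, formula (4) gives

$$(\delta F_{\epsilon\alpha})(\epsilon s)=\epsilon^{\nu-d}\big(\beta\,G(0,0)\,\pi^{(d)}(s)+O(\epsilon)\big)\qquad\text{as }\epsilon\to0. \tag{16}$$

*Step 3: Missing functions, or $k<q$.* In each of the following situations, we choose $\vartheta$ with $\vartheta(\lambda)=1$ for a mode $\lambda$ such that the right-hand side of (15) vanishes.

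- If $\log$ is not used and $\operatorname{Re}\lambda\ne0$, take $\vartheta=0$ on $\mathrm i\mathbb R$. All $\theta_j$ vanish by (14).
- If $\arctan\sqrt\cdot$ is not used and $\operatorname{Im}\lambda\ne0$, take $\vartheta=0$ on $\mathbb R$. Again all $\theta_j$ vanish.
- If $k<q$, take any mode $\lambda\ne0$. All $R_j$ vanish by Lem. 11(i).

By continuity, $(\delta F_a)(a_1)=0$ then also holds for $a=(\epsilon,0,\dots,0)$. Apply (16) with $\pi=s^{\nu-2}(s-1)^2$ at $s=1$. Since $\pi^{(d)}(1)\ne0$ for $2\le d\le\nu$, we get $d\le1$, and hence $\Theta(s)=s/\lambda$. As $\Theta'$ has no zero, all modes are simple. Each mode $\lambda'$ satisfies $\lambda'/\lambda=\vartheta(\lambda')\in\mathbb Q$. So $\chi$ is commensurate, a contradiction.

*Step 4: The remaining case $\nu=2q+1$ and $k=q$.* We have to show that $\chi$ is exceptional. Let $\vartheta$ be arbitrary. Starting from a generic tuple, fix $a_2,\dots,a_q$ and let $a_1\to0$ through generic tuples. This is possible since only a discrete subset of $J$ has to be avoided.

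Because $F_a$ contains the factor $t$, we have $F_a''(a_1)=O(a_1)$. Every term of (12) has a nonnegative second derivative at $a_1$. Applying Lem. 11(ii) at the points $v_j(a_1),\dots,v_j(a_{k_j})$ therefore gives

$$\ell_j'(a_1)^2\;w_j(a_1)^TR_j\,w_j(a_1)=O(a_1)\qquad\text{for }j\in\mathcal L.$$

Here the product in Lem. 11(ii) stays away from zero because $v_j$ is strictly monotone. By the remark after (14), the right-hand side of (15) tends to zero. Hence $(\delta F_a)(0)=0$ for $a=(0,a_2,\dots,a_q)$, and by continuity for $a=(0,\epsilon,\dots,\epsilon)$. Apply (16) with $\pi=s^3(s-1)^{\nu-3}$ at $s=0$. Since $\pi^{(d)}(0)\ne0$ for $3\le d\le\nu$, we conclude that

$$\deg\Theta_\vartheta\le2\qquad\text{for every }\vartheta. \tag{17}$$

*Step 5: Consequences for the modes.* Choose modes $\lambda_1,\dots,\lambda_r$ that form a $\mathbb Q$-basis of the span of all modes. Extend the coordinate functionals to maps $\vartheta_i:\mathbb C\to\mathbb Q$, with associated polynomials $\Theta_i$. The polynomial $\Theta_\ast:=\sum_i\lambda_i\Theta_i$ fixes every mode. It is nonconstant and, by (17), at most quadratic.

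A mode of multiplicity $l$ is a zero of $\Theta_\ast'$ of multiplicity at least $l-1$. So there are at least $\nu\ge3$ distinct modes. This forces $\Theta_\ast(s)=s$, and all modes are simple. The $\Theta_i$ are linearly independent and lie in the span of $s$ and $s^2$. Since $\chi$ is not commensurate, $r=2$.

Consequently, $s\mapsto(\Theta_1(s),\Theta_2(s))$ injectively parametrizes an irreducible conic

$$(\lambda_1x_1+\lambda_2x_2)^2=\beta_1x_1+\beta_2x_2$$

in $\mathbb C^2$, and the $\nu+1$ modes map to rational points. Five rational points would determine this equation, up to a factor, by a rational linear system. The ratio $2\lambda_2/\lambda_1$ of two of its coefficients would then be rational, which is false. Hence $\nu=3$.

By Lagrange's formula, (17) now reads $\sum_{\lambda\ne0}\vartheta_i(\lambda)/\chi'(\lambda)=0$ for $i=1,2$. These are two independent rational equations for three residues, so those residues have rational ratios. The residue at $0$ is minus their sum. Thus $\chi$ is exceptional. ∎

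## 4 Examples

We first classify the four test systems of [1]. The other examples show an explicit reformulation and an exceptional system.

**Example 1.** The double integrator in [1, Exmp. 1] has $\chi=s^3$, so LMIs suffice.

The system in [1, Exmp. 2] has the eigenvalues $(-4\pm\sqrt{29})/10$, whose ratio is irrational. No semidefinite program is exact, but adding exponential cones suffices.

The system in [1, Exmp. 3] has the eigenvalues $-1\pm7\mathrm i$. Scalar blocks for both functions $g$ suffice for every $\Delta t$, and both functions are necessary for $\Delta t<\pi/7$.

For [1, Exmp. 4], we find $\chi=s\,(s^3-2s^2-44s-5)$. The cubic is irreducible over $\mathbb Q$ and has three real roots. Their sum is $2$, so they cannot be rational multiples of one number. At each of them, $\chi'(\lambda)=2\lambda^2+88\lambda+15$ is irrational, whereas $\chi'(0)=-5$. So $\chi$ is not exceptional, and $k^\ast=2$. This system needs logarithms of $2\times2$ matrices.

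**Example 2.** For a minimal realization of $1/(s(s+1)(s+2))$, the space $\mathcal V$ is spanned by $1$, $t$, $e^{-t}$ and $e^{-2t}$, and again $k^\ast=2$. Here two blocks are enough. Replace $(t,e^{-t},e^{-2t})$ in $f$ by variables $(\tau,y_1,y_2)$. Set $y_0=1$, introduce further variables $y_{-1},y_3,Z,Z'$, and write

$$Y_i:=\begin{pmatrix}y_i&y_{i+1}\\y_{i+1}&y_{i+2}\end{pmatrix}.$$

The constraints are

$$e^{-\Delta t}\,Y_i\preceq Y_{i+1}\preceq Y_i\quad(i=-1,0),$$

$$(Y_0,Y_1,Z)\in\mathcal K^2_{\log},\qquad(Y_0,Y_{-1},Z')\in\mathcal K^2_{\log},\qquad -Z_{11}=Z'_{11}=\tau.$$

Every point of the curve is feasible, with $y_i=e^{-it}$. Conversely, the LMIs are the conditions of the truncated Hausdorff moment problem. They provide probability measures $\sigma$ and $\sigma'$ on $[0,\Delta t]$, each with at most two atoms, under which $e^{-it}$ has mean $y_i$ for $0\le i\le3$ and for $-1\le i\le2$, respectively. Simultaneous diagonalization of the logarithmic constraints gives $\int t\,\mathrm d\sigma\le\tau\le\int t\,\mathrm d\sigma'$. A mixture of the two measures thus reproduces $(\tau,y_1,y_2)$, and the reformulation is exact. By Cor. 6, no combination of LMIs and exponential cones can replace the two blocks.

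**Example 3.** Consider a controllable and observable system with the stable eigenvalues $-\sqrt3$, $2-2\sqrt3$ and $3-2\sqrt3$. The residues of $1/\chi$ at $0$ and at these three points are in the ratio $1:-2:3:-2$. The system is exceptional. Unlike the other third-order systems above, it has an exact reformulation with LMIs and exponential cones.

## 5 Conclusion

The non-convex OP (2) is equivalent to a finite convex program for every linear system. Through (10), intersample constraints can thus be imposed without conservatism. Under the Nyquist condition, the required cones are determined by the polynomial $\chi$ alone. LMIs suffice precisely for commensurate modes. Otherwise, growth or decay requires the logarithm, oscillation requires the arctangent, and the block size is $\lceil\nu/2\rceil$ except for one third-order family.

Our results concern the type and size of the blocks. Their number comes from compactness arguments and may be large, and the program data are real numbers. We therefore make no claim about running time in comparison with branch and bound. Example 2 shows that very small reformulations exist for some systems, and bounding the number of blocks in general is a natural next step. The least block size for sampling below the Nyquist rate also remains open, since Thm. 5 gives only an upper bound there.
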